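# POLYLOGARITHMIC CONDITIONING OF NOISY IMAGE DECONVOLUTION WITH A FIXED FINITE BLUR AND WAVELET OR TOTAL VARIATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The speed of iterative shrinkage/thresholding (IST) and of its two-step versions is usually bounded through the condition number of the direct operator. For common blurs, that number is infinite or grows polynomially with the number $N$ of pixels. We show that noise in the data removes this dependence. Consider periodic two-dimensional deconvolution of a bounded image with any nonzero, finitely supported blur. The regularizer is the $\ell^1$ norm in a compactly supported orthonormal wavelet basis of fixed depth or, if the blur has nonzero sum, total variation. Fix the blur, the regularization parameter, the image bound and the level of the Gaussian noise, and let $N$ grow. With high probability, the objective then has quadratic growth with a constant given by the smallest eigenvalue of the blur over $O(\log N)$-sparse vectors. Consequently, plain IST reaches accuracy $\varepsilon$ in $\mathrm{polylog}(N)\log(1/\varepsilon)$ iterations, even if the blur is singular. For a uniform blur, after a polylogarithmic initial phase, IST needs $O(\log^2N)$ iterations per digit and a two-step method needs $O(\log N)$. The sparse-eigenvalue bound is sharp for nonnegative blurs and the pixel $\ell^1$ norm. The constants are not of practical size.

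## 1. INTRODUCTION

### 1.1. Problem Formulation

Images are real functions on the torus $(\mathbb Z/n\mathbb Z)^2$, which has $N=n^2$ pixels. The direct operator $K$ is convolution with a fixed, finitely supported kernel $h\neq0$, scaled so that its Fourier transform satisfies $|\hat h|\le1$. The observation is

$$y=\bar y+\sigma w,\qquad \|\bar y\|_\infty\le M, \tag{1}$$

where $\sigma>0$ and $w$ has independent standard Gaussian entries. The deterministic image $\bar y$ is otherwise arbitrary; typically it is the blurred original. The restored image minimizes

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x), \tag{2}$$

where $\lambda>0$ and $\Phi$ is a wavelet $\ell^1$ norm or the total variation (TV).

Throughout, $c$ and $C$ denote positive constants that depend only on $h,\Phi,\lambda,\sigma,M$, and $n$ is assumed to exceed such a constant.

### 1.2. Previous Work and Our Contributions

IST [7, 8] is the basic algorithm for minimizing (2). Bioucas-Dias and Figueiredo [5] related its speed to a lower bound $\xi$ on the eigenvalues of $K^TK$. They proposed a two-step version, 2IST, designed to reduce the number of iterations per digit from $1/\xi$ to $1/\sqrt\xi$. Methods with a global guarantee of this order are now known, including an exactly optimal one for smooth strongly convex composite problems [15].

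These bounds say little about large images. The $9\times9$ uniform blur in [5] has $\xi=O(N^{-2})$, so $1/\sqrt\xi$ is at least of order $N$. The other blur used there is singular for every even $n$. Without $\xi$, the standard guarantees are the sublinear rates $O(1/t)$ and $O(1/t^2)$ [3].

Linear convergence without injectivity is known for $\ell^1$ penalties [4, 6] and under quadratic growth [13]. It is also known locally, under restricted injectivity and non-degeneracy [12]. The rates involve data-dependent or Hoffman-type constants, and it is the size of those constants that concerns us. Statistical analyses such as [1] control them through restricted strong convexity at the sparsity level of the solution, which a blur with spectral zeros does not have uniformly in $N$. The smoothed analysis [14] of the Lasso in [11] perturbs the matrix and gives polynomial bounds.

We leave $K$ untouched and use only the noise already present in (1). We show that $\xi$ can be replaced by the smallest eigenvalue of $K^TK$ over vectors with $O(\log N)$ nonzero entries, which is at least $(\log N)^{-C}$. No sparsity, incoherence or non-degeneracy is assumed. In particular, IST solves noisy wavelet-based deconvolution to high accuracy in nearly linear time. We know of no earlier bound of this kind.

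The phenomenon resembles Lifshitz tails for random operators [10]. The proof borrows weighted energy estimates from elliptic regularity theory, and sprinkling and block arguments from percolation [9]. It also uses a dimension count akin to the area theorem for erasure codes [2].

Section 2 describes the regularizers and blurs, and Section 3 recalls the algorithms. The theorems are stated in Section 4 and proved in Section 5.

## 2. REGULARIZERS AND BLURS

Distances between pixels are measured in the maximum norm $|\cdot|$. We write $B_t(k)$ for the ball of radius $t$ about $k$, $B_t=B_t(0)$, and $A^{+t}$ for the $t$-neighborhood of a set $A$. The unit impulse at $k$ is $\delta_k$. All operators below act both on the torus and on $\mathbb Z^2$.

### 2.1. Classes of Regularizers

We consider $\Phi(x)=\sum_g\|D_gx\|$ in the following cases.

**Wavelet $\ell^1$ Norms:** Here $D_gx=\langle w_g,x\rangle$, where $(w_g)$ is a compactly supported orthonormal wavelet basis with a fixed number $J\ge0$ of levels. All coefficients are penalized, and $P=2^J$ divides $n$. The case $J=0$ is the pixel $\ell^1$ norm.

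**Total Variation:** Here $D_gx$ is the pair of forward differences at a pixel (isotropic TV), or a single forward difference (anisotropic TV). We put $P=1$ and assume $\sum_kh_k\ne0$.

Each index $g$ is assigned a pixel, also written $g$, with at most two indices per pixel. The family $D=(D_g)$ is invariant under translations by $P\mathbb Z^2$. Fix an integer $a\geq1$ such that $h$ is supported in $B_a$ and $D_gx$ depends only on $x$ in $B_a(g)$. In both cases,

$$|x_k|\le C\Big(|(Kx)_k|+\sum_{|g-k|\le a}\|D_gx\|\Big). \tag{3}$$

For wavelets, this follows from the reconstruction formula. For TV, write $(\sum_lh_l)x_k-(Kx)_k=\sum_lh_l(x_k-x_{k-l})$ and telescope.

### 2.2. Existence of Solutions and Optimality Conditions

By (3), $f$ is coercive and has a minimizer. An image $x$ is a minimizer exactly when there are $u$ and $p$ with

$$u=y-Kx,\qquad K^Tu=D^Tp,\qquad \|p_g\|\le\lambda,\qquad \langle p_g,D_gx\rangle=\lambda\|D_gx\|. \tag{4}$$

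For bounded data on $\mathbb Z^2$, a bounded solution $(x,u,p)$ of (4) is called a *stationary triple*. Periodic extensions of solutions on the torus are examples. Note that $\|p_g\|<\lambda$ implies $D_gx=0$.

### 2.3. Sparse Eigenvalues

For $s\ge1$, define

$$\mu(s)=\inf\{\|Ke\|^2:\ e\in\ell^2(\mathbb Z^2),\ \|e\|=1,\ |\operatorname{supp}e|\le s\}.$$

**Lemma 1**

- *(i) $\mu(s)\ge cs^{-C}$.*
- *(ii) $K$ and $K^T$ are injective on $\ell^2(\mathbb Z^2)$, and each maps the finitely supported sequences onto a dense subspace.*
- *(iii) For the $m\times m$ uniform blur with $m\ge2$, we have $cs^{-2}\le\mu(s)\le Cs^{-2}$.*

*Proof.* If a polynomial of degree $d\geq 1$ with leading coefficient $b$ has modulus at most $\delta$ at a point, that point lies within $(\delta/|b|)^{1/d}$ of a root. Up to a monomial factor, $\hat h$ is a polynomial in $z_1$ with leading coefficient $b(z_2)$. Apply the observation to $b$ at level $\sqrt\delta$, and then to $\hat h$ where $|b|>\sqrt\delta$; degree zero is trivial. It follows that $\{|\hat h|\le\delta\}$ has measure at most $C\delta^c$. This gives (ii). An $s$-sparse unit vector has $|\hat e|^2\le s$, so $\|Ke\|^2\ge\delta^2(1-Cs\delta^c)$. This gives (i).

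For (iii), let $v$ be the mixed difference of $e$ with step $m$ in both directions. It equals $m^2$ times a translate of the mixed unit difference of $Ke$, and it has at most $4s$ nonzero entries. Telescoping gives $\|e\|_\infty\le\|v\|_1\le C\sqrt s\|Ke\|$, so $\|e\|\le Cs\|Ke\|$. Conversely, support $e$ on one row, and let it equal $\cos(2\pi j/m)$ times a tent of length $s$ and height one. For large $s$, $\|e\|^2\ge cs$ and $\|Ke\|^2\le C/s$. ∎

## 3. PREVIOUS ALGORITHMS

Let $\Psi_\lambda$ be the proximal map of $\lambda\Phi$. IST is the iteration

$$x_{t+1}=\Gamma_\lambda(x_t),\qquad \Gamma_\lambda(x)=\Psi_\lambda\big(x+K^T(y-Kx)\big).$$

For every minimizer $\hat x$, it satisfies [3, Lemma 2.3]

$$\|x_{t+1}-\hat x\|^2+2\big(f(x_{t+1})-f(\hat x)\big)\le\|x_t-\hat x\|^2. \tag{5}$$

The two-step method FISTA, with unit step, satisfies [3, Theorem 4.4]

$$f(x_t)-f(\hat x)\le 2\|x_0-\hat x\|^2/(t+1)^2. \tag{6}$$

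The 2IST algorithm [5] takes $x_1=\Gamma_\lambda(x_0)$ and

$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\Gamma_\lambda(x_t).$$

Its recommended parameters are

$$\hat\rho=\frac{1-\sqrt\xi}{1+\sqrt\xi},\qquad\alpha=1+\hat\rho^2,\qquad\beta=\frac{2\alpha}{1+\xi}. \tag{7}$$

## 4. CONDITIONING AND CONVERGENCE UNDER NOISE

The theorems below assume the model of Sections 1.1 and 2.1. For a sufficiently small constant $c_0$ and a sufficiently large constant $C_0$, put

$$\xi_N=c_0\,\mu(C_0\log N).$$

By Lemma 1, $\xi_N\ge(\log N)^{-C}$.

**Theorem 1** *With probability at least $1-1/N$, $f$ has a unique minimizer $\hat x$, and for all $x$,*

$$f(x)-f(\hat x)\ge\xi_N\,\frac{\|x-\hat x\|^2}{1+\|x-\hat x\|_\infty}.$$

**Theorem 2** *There is a deterministic $t_0\le(\log N)^C$ such that, with probability at least $1-1/N$, the following statements hold for every IST sequence with $\|x_0\|_\infty\le\log N$.*

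- *(i) $\|x_t-\hat x\|\le(1-\xi_N)^{t-t_0}$ for all $t\ge t_0$.*
- *(ii) FISTA, started at $x_{t_0}$ and restarted every $\lceil4/\sqrt{\xi_N}\rceil$ steps, at least halves the distance to $\hat x$ in each cycle.*
- *(iii) In the wavelet case, start 2IST at $x_{t_0}$, with the parameters (7) for $\xi=\xi_N$. After $t\ge1$ steps, its distance to $\hat x$ is at most $2t\hat\rho^{\,t-1}$.*

A wavelet iteration costs $O(N)$ arithmetic operations. Thus IST finds $\hat x$ to accuracy $\varepsilon\le1/2$ in $N(\log N)^C\log(1/\varepsilon)$ operations. For TV, the theorem counts exact denoising steps.

For the $9\times9$ benchmark, Lemma 1(iii) gives the following numbers of iterations per digit.

| | Estimate based on $\xi$ | Theorem 2, after $t_0$ steps |
|---|---|---|
| IST | $1/\xi\ge cN^2$ | $O(\log^2N)$ |
| Two-step | $1/\sqrt\xi\ge cN$ | $O(\log N)$ |

For wavelets, an individual pixel converges faster than any power of $t$, with no initial phase depending on the image size.

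**Theorem 3** *In the wavelet case, run IST from $x_0=0$. There is a constant $\gamma>0$ such that, for each pixel $k$ and each $C\le t\le n$, with probability at least $1-e^{-t^\gamma}$ the minimizer is unique and $|(x_t-\hat x)_k|\le e^{-t^\gamma}$.*

The sparsity level $\log N$ cannot be lowered in general.

**Theorem 4** *Let $\Phi$ be the pixel $\ell^1$ norm, and let $h\ge0$ with $\sum_kh_k=1$. With probability at least $1-1/N$, there are a unit vector $e$ and a number $\nu\le\mu(c\log N)$ such that, for all sufficiently small $|\tau|$,*

$$f(\hat x+\tau e)-f(\hat x)=\tfrac12\nu\tau^2,\qquad\Gamma_\lambda(\hat x+\tau e)=\hat x+(1-\nu)\tau e.$$

Noise is essential. In the setting of Theorem 4, the noiseless data $y\equiv\lambda+1$ have the minimizer $\hat x\equiv1$. Then $f(\hat x+e)-f(\hat x)=\frac12\|Ke\|^2$ whenever $\|e\|_\infty\le1$, so the full ill-conditioning of $K$ is present.

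## 5. PROOFS

We first show that a suitable pattern of data near an index $g$ forces $\|p_g\|\le\lambda/2$, provided the distant data have moderate energy. Noise produces such patterns with positive density. We then show that the corresponding values $D_ge$, together with $Ke$, control any image $e$ outside clusters of $O(\log N)$ pixels. The sparse eigenvalue controls $e$ on those clusters.

### 5.1. A Local Pattern Forces a Zero

We work on $\mathbb Z^2$. The statements are centered at the origin, and hold with the same constants at any center.

A *weight of scale* $\ell\geq1$ is a sequence $\varphi_k=\psi(|k|)$, where $\psi$ is positive, nonincreasing and equal to one on $[0,\ell]$, and $t^2\psi(t)$ is nondecreasing and bounded. Put $\omega_k=\max_{|l-k|\le a}|\varphi_l-\varphi_k|$. Values of $\varphi$ at distance at most $a$ are comparable, and

$$\omega_k\le C\varphi_k/\max(\ell,|k|). \tag{8}$$

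We compare a stationary triple with a finitely supported reference $(x^\circ,u^\circ,p^\circ)$, chosen as follows.

- $x^\circ$ is zero or, for TV, the indicator of the two or three pixels used by one $D_g$ located at the origin.
- $p^\circ_g=\lambda D_gx^\circ/\|D_gx^\circ\|$ where $D_gx^\circ\ne0$, and $p_g^\circ=0$ elsewhere.
- $u^\circ$ is any finitely supported sequence.

Set $y^\circ=Kx^\circ+u^\circ$ and $\zeta=D^Tp^\circ-K^Tu^\circ$. The differences $e=x-x^\circ$, $v=u-u^\circ$, $q=p-p^\circ$ and $d=y-y^\circ$ satisfy

$$v=d-Ke,\qquad K^Tv=D^Tq+\zeta. \tag{9}$$

By monotonicity of the subdifferential, $m_g=\langle q_g,D_ge\rangle\ge0$. Put $S=\sum_g\varphi_g^2m_g$.

**Lemma 2** *There are constants $\varepsilon_0,C>0$, independent of $u^\circ$ and $\varphi$, with the following property. Suppose that $\|\zeta\|\le\varepsilon_0$, that $\ell\ge\max(2a,\lambda/\varepsilon_0)$, that $B_\ell$ contains $(\operatorname{supp}x^\circ\cup\operatorname{supp}u^\circ)^{+5a}$, and that $|v_k|\le\varepsilon_0\max(\ell,|k|)$ for all $k$. Then every weight of scale $\ell$ satisfies*

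$$\|\varphi v\|^2+S\le C\big(\|\varphi d\|^2+\|\zeta\|^2+\|\omega\|^2\big).$$

*Proof.* Pair the second equation of (9) with the summable sequence $\varphi^2e$, and commute $\varphi^2$ with $K$ and $D$. Writing $\bar v_k=\max_{|l-k|\le a}|v_l|$, we obtain

$$\|\varphi v\|^2+S\le\|\varphi v\|\|\varphi d\|+|\langle\zeta,e\rangle|+C\sum_k\varphi_k\omega_k(\lambda+\bar v_k)|e_k|. \tag{10}$$

Let $E=(\operatorname{supp}x^\circ)^{+2a}$. If $D_gx^\circ=0$, then $m_g=\lambda\|D_ge\|$. Hence (3) gives

$$|e_k|\le C\Big(|(Ke)_k|+\sum_{|g-k|\le a}m_g\Big),\qquad k\notin E. \tag{11}$$

Since $\omega=0$ on $E$, we may insert (11) in the last sum of (10). By (8) and the hypotheses, $\omega_k(\lambda+\bar v_k)\le C\varepsilon_0\varphi_k$. The terms $m_g$ therefore contribute at most $C\varepsilon_0S$. By Cauchy–Schwarz and $1/\ell\le\varepsilon_0/\lambda$, the remaining terms contribute at most

$$C\|\varphi Ke\|\big(\|\omega\|+\varepsilon_0\|\varphi v\|\big).$$

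Next, (11) bounds the Euclidean norm of $e$ on $B_{\ell-a}\setminus E$ by $C(\|\varphi Ke\|+S)$. The same bound holds on $E$. Indeed, $\|e1_E\|\le C\|K(e1_E)\|$ by Lemma 1. Also, $K(e1_E)$ is supported in $E^{+a}$, where it equals $Ke-K(e1_{E^{+2a}\setminus E})$. As $\zeta$ is supported in $B_{\ell-a}$,

$$|\langle\zeta,e\rangle|\le C\|\zeta\|\big(\|\varphi Ke\|+S\big).$$

Finally, $\|\varphi Ke\|\le\|\varphi v\|+\|\varphi d\|$. Substitute these bounds in (10), take $\varepsilon_0$ small, and apply Young's inequality. ∎

The next lemma supplies the pointwise hypothesis of Lemma 2.

**Lemma 3** *For each $Y$ there is $\ell_Y$ with the following property. If $\sum_{B_t}y_k^2\le Y^2t^2$ for all $t\ge1$, then every stationary triple satisfies $|u_k|\le\varepsilon_0\max(\ell_Y,|k|)$ for all $k$.*

*Proof.* The set $\{k:|u_k|>\varepsilon_0|k|\}$ is finite, and we may assume it is nonempty. Let $\varepsilon_0\ell=|u_j|$ be the maximum of $|u|$ on this set. Then $|j|<\ell$, and $|u_k|\le\varepsilon_0\max(\ell,|k|)$ everywhere. It remains to bound $\ell$, which we may assume is large in terms of $Y$.

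Apply Lemma 2 with the zero reference and $\psi(t)=\min(1,\ell^2/t^2)$. Summation over dyadic annuli gives $\|\omega\|\le C$ and $\|\varphi y\|\le CY\ell$. Thus $\|u1_{B_{2\ell}}\|\le A_Y\ell$, with $A_Y>0$ independent of $\ell$.

By Lemma 1(ii), choose a finitely supported $z$ with $\|\delta_0-Kz\|\le\varepsilon_0/(2A_Y)$. We may assume that $Kz$ is supported in $B_\ell$. Translate $z$ to $j$ and use $\|K^Tu\|_\infty=\|D^Tp\|_\infty\le C$. This gives

$$\varepsilon_0\ell=|u_j|\le\tfrac12\varepsilon_0\ell+C\|z\|_1,$$

which bounds $\ell$ in terms of $Y$. ∎

**Proposition 1** *There are finitely supported patterns $y^{\circ,g}$, finitely many up to translation and all zero in the wavelet case, with the following property. For each $Y$ there are $R_Y$ and $\eta_Y\in(0,1]$ such that, if $R\ge R_Y$, $0<\eta\le\eta_Y$ and*

$$|y-y^{\circ,g}|\le\eta\ \text{ on }B_R(g),\qquad\sum_{B_t(g)}y_k^2\le Y^2t^2\ \text{ for all }t\ge R,$$

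*then every stationary triple has $\|p_g\|\le\lambda/2$.*

*Proof.* There are finitely many indices up to translation, so fix one and center it at the origin. For wavelets take $x^\circ=0$. For TV take the indicator of the pixels used by $D_g$. In both cases $D_gx^\circ=0$. Let $G^\circ=\{g':D_{g'}x^\circ\ne0\}$.

For every unit vector $\nu$ there is a unit vector $z$, supported in $B_a$, such that $D_gz=\nu$ and $D_{g'}z=0$ for $g'\notin G^\circ\cup\{g\}$. For wavelets take $z=\nu w_g$. For TV, place the entries of $\nu$ at the forward neighbors used by $D_g$. Any other stencil that meets these pixels also leaves the support of $x^\circ$, so its index lies in $G^\circ$.

Pairing (9) with $z$ gives

$$\langle p_g,\nu\rangle=\langle v,Kz\rangle-\langle\zeta,z\rangle-\sum_{g'\in G^\circ}\langle q_{g'},D_{g'}z\rangle.$$

For $g'\in G^\circ$ we have

$$m_{g'}\ge\langle p^\circ_{g'}-p_{g'},D_{g'}x^\circ\rangle\ge\frac{\|D_{g'}x^\circ\|}{2\lambda}\|q_{g'}\|^2.$$

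Whenever Lemma 2 applies, it follows that

$$\|p_g\|^2\le C\big(\|\zeta\|^2+\|\omega\|^2+\|\varphi d\|^2\big). \tag{12}$$

We make the three terms small in turn.

First, choose $u^\circ$ by Lemma 1(ii) so that $\|\zeta\|$ is as small as needed. This fixes $y^{\circ,g}=y^\circ$ independently of $Y$. For wavelets, $u^\circ=0$ works.

Second, increase $Y$ to at least $3(\|y^\circ\|_\infty+1)$. The energy bound then holds for all $t\ge1$, whatever $R$ and $\eta\le1$ are. By Lemma 3, we can fix $\ell$, independently of $R$ and $\eta$, so that Lemma 2 applies. For $0<\tau<1$ and $\ell'>2\ell$, take

$$\psi(t)=\min\{1,(\ell/t)^\tau\}\,\min\{1,(\ell'/t)^{2-\tau}\}.$$

We have $\omega_k=0$ for $|k|\le\ell-a$, and $\omega_k\le C\tau\varphi_k/|k|$ for $\ell-a<|k|\le\ell'-a$. Elsewhere we use (8). There are $8t$ pixels at distance $t$, so

$$\|\omega\|^2\le C\tau+C(\ell/\ell')^{2\tau}.$$

Choose $\tau$ small and then $\ell'$ large.

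Third, with $\varphi$ now fixed and $B_R\supset\operatorname{supp}y^\circ$, dyadic summation gives $\|\varphi d\|^2\le\eta^2\|\varphi\|^2+C_\varphi Y^2/R^2$. This is small for small $\eta$ and large $R$. The right side of (12) is then at most $\lambda^2/4$. ∎

### 5.2. The Forced Zeros Control Every Image

Say that a set $Z$ of indices *determines $g$ within radius $r$* if $D_ge=0$ for every $e\in\mathbb R^{\mathbb Z^2}$ such that $Ke=0$ on $B_r(g)$ and $D_{g'}e=0$ for all $g'\in Z\cap B_r(g)$.

**Lemma 4** *Let $L$ be a multiple of $P$ and let $r\ge6L$. Let $Z$ contain the translates of $g$ by $3L\mathbb Z^2$ independently, each with probability at least $\theta$. Then $Z$ fails to determine $g$ within radius $r$ with probability at most $(CL^2/(\theta r))^3$.*

*Proof.* First suppose that all inclusion probabilities equal $\theta/3$. Let $\kappa$ be the probability that $Z\setminus\{g\}$ fails to determine $g$. The corresponding probability is the same for each translate $g'$.

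Let $V$ be the space of functions on $B_{r/2+a}(g)$ satisfying $Ke=0$ on $B_{r/2}(g)$. These equations are independent because $K^T$ is injective. Hence $\dim V\le Cr$.

Suppose that $g'\in Z\cap B_{r/2}(g)$ is not determined by $Z\setminus\{g'\}$. Since $B_{r/2}(g)\subset B_r(g')$, some element of $V$ has $D_{g'}e\ne0$ and $D_{g''}e=0$ for every other $g''\in Z\cap B_{r/2}(g)$. The elements obtained from different $g'$ are linearly independent. Taking expectations of their number gives

$$(\theta/3)\,\kappa\,(r/6L)^2\le Cr,$$

so $\kappa\le CL^2/(\theta r)$.

In general, $Z$ stochastically dominates the union of three independent sets of density $\theta/3$. It can fail only if all three fail. ∎

Return to the torus. For a solution $(\hat x,u,p)$ of (4), put $T=\{g:\|p_g\|\le\lambda/2\}$ and

$$F_l(e)=|(Ke)_l|+\sum_{g\in T\text{ located at }l}\|D_ge\|.$$

**Proposition 2** *For $\log N\le s\le n/2$, there is an event $\mathcal E_s$ of probability at least $1-CNe^{-cs}$ on which $\|y\|_\infty\le s$ and, for every solution of (4), every image $e$ and every pixel $k$,*

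$$\mu(s)\|e\|^2\le C\|F(e)\|^2, \tag{13}$$

$$\mu(s)^{1/2}|e_k|\le C\sum_{|l-k|\le Cs}F_l(e). \tag{14}$$

*Proof.* **Step 1: heavy balls.** The expectations $\mathbb E\exp(y_k^2/(8\sigma^2))$ are uniformly bounded. By Markov's inequality, there is a constant $Y_0$ such that

$$\mathbb P\Big(\sum_{k\in A}y_k^2>Y_0^2t^2\Big)\le e^{-t^2}\quad\text{whenever }|A|\le9t^2. \tag{15}$$

Call a torus ball of integer radius $t\in[1,n]$ *heavy* if the sum of $y_k^2$ over it exceeds $Y_0^2t^2$. Suppose that no ball with a given center and radius at least $r$ is heavy, where $r\le n$ is an integer. Counting periods shows that the periodic extension of $y$ then has energy at most $16Y_0^2t^2$ on every ball of radius $t\ge r$ with that center.

**Step 2: marked indices.** Apply Proposition 1 with $Y=20Y_0$. Take the integer $R$ large and $\eta$ small enough that $2\|y^{\circ,g}\|^2+18\eta^2R^2\le Y_0^2R^2$ for all $g$. Let $L\ge R$ be a large multiple of $P$.

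Call $g$ *marked* if $|y-y^{\circ,g}|\le\eta$ on $B_R(g)$ and $\sum_{B_t(g)}y_k^2\le Y^2t^2$ for $R\le t\le L$. The first condition has probability bounded below, since $\|\bar y\|_\infty\le M$. Given that condition, (15) applied to the annuli $B_t(g)\setminus B_R(g)$ shows that the second fails with probability at most $\sum_{t\ge1}e^{-t^2}<1/2$.

Thus each index is marked with probability at least some $\theta>0$ *independent of $L$*. The marks of translates by $3L\mathbb Z^2$ are independent within any fixed window, once $n$ is large.

**Step 3: good blocks.** Put $r=L^7$. Partition the torus into a rectangular grid of blocks with sides between $r$ and $2r$, and choose a pixel $k_Q$ in each block $Q$. Call $Q$ *good* if:

- (a) the marked indices determine, within radius $r$, every index in $Q^{+a}$;
- (b) no ball with center in $B_{4r}(k_Q)$ and radius in $[L,r]$ is heavy;
- (c) no ball with center $k_Q$ and radius at least $r$ is heavy.

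If $Q$ is good, every marked index $g\in B_{4r}(k_Q)$ satisfies the hypotheses of Proposition 1, and so belongs to $T$. For radii $t\ge r$, this follows from $B_t(g)\subset B_{5t}(k_Q)$.

By (a), for each $g\in Q^{+a}$ the components of $D_ge$ are linear combinations of nearby entries of $Ke$ and nearby components of $D_{g'}e$ with $g'\in T$. Only finitely many configurations occur up to translation, so the coefficients are bounded once $L$ is fixed. Together with (3), this gives

$$|e_k|\le C\sum_{|l-k|\le2r}F_l(e)\quad\text{for every pixel }k\text{ in a good block}. \tag{16}$$

**Step 4: bad clusters are small.** Conditions (a) and (b) depend only on the data in $B_{5r}(k_Q)$. By Lemma 4 and (15), one of them fails with probability at most

$$\epsilon_L=Cr^2\big(L^2/(\theta r)\big)^3+Cr^2e^{-L^2},$$

with $C$ independent of $L$. This tends to zero as $L\to\infty$. Among any $j$ blocks, at least $j/C_*$ have disjoint windows, where $C_*$ is absolute. So $j$ given blocks all violate (a) or (b) with probability at most $\epsilon_L^{j/C_*}$.

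Suppose instead that $j$ given blocks all violate (c). Pick one heavy ball for each, and select disjoint ones greedily in decreasing order of radius. The fourfold enlargements of the selected balls cover the blocks, so their radii satisfy $\sum t^2\ge jr^2/144$. Disjoint balls are heavy independently. Summing over all possible selections bounds the probability by

$$e^{-jr^2/288}\Big(1+\sum_{t\ge r}e^{-t^2/2}\Big)^j.$$

If $j$ blocks are all bad, at least half are bad in one of these two ways. Summing over the at most $2^j$ subsets, the probability is at most $\kappa_L^j$, where $\kappa_L\to0$ as $L\to\infty$.

Regard blocks as adjacent if they touch, even at a corner. There are at most $NC_{**}^j$ connected sets of $j$ blocks, with $C_{**}$ absolute. Fix $L$ so large that $C_{**}\kappa_L\le e^{-1}$ and $r\ge2a$. With probability at least $1-Ne^{-cs}$, every connected cluster of bad blocks then has at most $s$ pixels. Let $\mathcal E_s$ be the intersection of this event with $\{\|y\|_\infty\le s\}$. The Gaussian tail bound gives the stated probability.

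**Step 5: the clusters.** Let $\mathcal C$ be a cluster. It is connected and has at most $s\le n/2$ pixels, so $\mathcal C^{+2a}$ can be identified with a subset of $\mathbb Z^2$. The sequence $K(e1_{\mathcal C})$ is supported in $\mathcal C^{+a}$, where it equals $Ke-K(e1_{\mathcal C^{+2a}\setminus\mathcal C})$. The pixels of $\mathcal C^{+2a}\setminus\mathcal C$ lie in good blocks. Hence (16) gives

$$\mu(s)\|e1_{\mathcal C}\|^2\le\|K(e1_{\mathcal C})\|^2\le C\sum_{l\in\mathcal C^{+3r}}F_l(e)^2.$$

This and (16) prove (14). Each pixel belongs to boundedly many of the sets $\mathcal C^{+3r}$, so summation proves (13). ∎

### 5.3. Quadratic Growth and Convergence of IST

**Proposition 3** *On $\mathcal E_s$, the minimizer is unique and*

$$f(\hat x+e)-f(\hat x)\ge c\mu(s)\frac{\|e\|^2}{1+\|e\|_\infty}. \tag{17}$$

*There is also a deterministic $t_s\le s^C$ such that, on $\mathcal E_s$, every IST sequence with $\|x_0\|_\infty\le s$ satisfies $\|x_t-\hat x\|\le(1-c\mu(s))^{t-t_s}$ for $t\ge t_s$.*

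*Proof.* By (4), and because $D_g\hat x=0$ on $T$,

$$f(\hat x+e)-f(\hat x)\ge\tfrac12\|Ke\|^2+\tfrac\lambda2\sum_{g\in T}\|D_ge\|.$$

Since $\|D_ge\|\le C\|e\|_\infty$, inequality (13) gives (17) and hence uniqueness.

To use (17) along the iterations, we need a bound on $\|x_t-\hat x\|_\infty$. Fix a pixel $j$, and put $\chi_k=e^{-|k-j|/\ell}$ and $\|e\|_\chi^2=\sum_k\chi_ke_k^2$. Then $\sum_k\chi_k\le C\ell^2$, and $|\chi_k-\chi_l|\le C\chi_k/\ell$ for $|k-l|\le a$. In particular, $K$ and $K^T$ have weighted norm at most $1+C/\ell$.

For $\ell\ge s$, (14) implies

$$\sum_k\chi_k|e_k|\le\Lambda\sum_k\chi_kF_k(e),\qquad\|e\|_\chi\le\Lambda\|F(e)\|_\chi, \tag{18}$$

where $\Lambda=Cs^2\mu(s)^{-1/2}\le s^C$. From now on, $\ell\ge C_1\Lambda$ with $C_1$ a large constant.

**The minimizer.** Pair $K^Tu=D^Tp$ with $\chi\hat x$, commute the weight, and use $\langle p_g,D_g\hat x\rangle\ge0$. This gives

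$$\|K\hat x\|_\chi^2\le\|y\|_\chi\|K\hat x\|_\chi+C\big(1+\|u\|_\chi/\ell\big)\|\hat x\|_\chi.$$

Here $F(\hat x)=|K\hat x|$, so $\|\hat x\|_\chi\le\Lambda\|K\hat x\|_\chi$. Also, $\|u\|_\chi\le\|y\|_\chi+\|K\hat x\|_\chi$ and $\|y\|_\chi\le Cs\ell$. Taking $\ell=C_1\Lambda$ gives $\|K\hat x\|_\chi\le Cs\Lambda$. Since $j$ is arbitrary, $\|\hat x\|_\infty\le Cs\Lambda^2$.

**The iterates.** Let $e=x_t-\hat x$, $e^+=x_{t+1}-\hat x$ and $v=e-K^TKe$. Then $e^+=v-D^T(p^+-p)$, where $p^+_g\in\lambda\partial\|\cdot\|(D_gx_{t+1})$. Pair this identity with $2\chi e^+$. Monotonicity and the definition of $T$ give

$$\|e^+\|_\chi^2\le\|v\|_\chi^2-\lambda\sum_{g\in T}\chi_g\|D_ge^+\|+\frac C\ell\sum_k\chi_k|e_k^+|.$$

Apply (18) to the last sum. The terms indexed by $T$ are absorbed by the negative term. What remains is at most $C\Lambda\|Ke^+\|_\chi$, so

$$\|e^+\|_\chi^2\le\|v\|_\chi^2+\tfrac14\|Ke^+\|_\chi^2+C\Lambda^2.$$

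Expanding the square and commuting the weight once more,

$$\begin{aligned}\|v\|_\chi^2&\le\|e\|_\chi^2-(1-C/\ell)\|Ke\|_\chi^2+(C/\ell)\|e\|_\chi\|Ke\|_\chi\\&\le(1+C/\ell^2)\|e\|_\chi^2-\tfrac12\|Ke\|_\chi^2.\end{aligned}$$

The quantity $H(e)=\|e\|_\chi^2-\frac14\|Ke\|_\chi^2$ is at least $\frac12\|e\|_\chi^2$. It therefore satisfies

$$H(e^+)\le(1+C/\ell^2)H(e)+C\Lambda^2.$$

Its initial value is at most $C\ell^2s^2\Lambda^4$. Hence $\|x_t-\hat x\|_\infty\le C\ell s\Lambda^2$ for all $t\le\ell^2$.

**Conclusion.** Take $\ell$ to be an integer. By (5) and (17),

$$\|x_{\ell^2}-\hat x\|^2\le CNs^2\Lambda^4\exp\Big(-\frac{c\mu(s)\ell}{s\Lambda^2}\Big).$$

Since $N\le e^s$, this is at most one for some $\ell\le s^C$. Put $t_s=\ell^2$. By (5), the error remains at most one afterwards. Then (5) and (17) contract it by the factor $1-c\mu(s)$ at every step. ∎

Take $s=C_0\log N$, with $C_0$ so large that $\mathbb P(\mathcal E_s)\ge1-N^{-2}$. Proposition 3 proves Theorem 1, and it proves Theorem 2(i) for any $t_0\ge t_s$. We choose $t_0\le(\log N)^C$ large enough that $\|x_{t_0-1}-\hat x\|\le N^{-5}$ on $\mathcal E_s$.

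### 5.4. The Two-Step Methods

*Proof of Theorem 2(ii).* Suppose that a cycle starts at distance $\delta\le1$ from $\hat x$ and ends with error $e$. By (6) and Theorem 1, $\|e\|^2/(1+\|e\|)\le\delta^2/8$. Hence $\|e\|\le\delta/2$. ∎

*Proof of Theorem 2(iii).* At the minimizer, the coefficients before thresholding are $z_g=D_g\hat x+p_g$. Put $\Delta=N^{-4}$. We first show that, with high probability, none of them is within $\Delta$ of $\pm\lambda$.

Fix $g$. Suppose that $y$ and $y'=y+\tau Kw_g$, with $\tau>0$, both lie in $\mathcal E_s$ and both satisfy $|z_g-\lambda|\le\Delta$. Then $D_g\hat x,D_g\hat x'\in[0,\Delta]$ and $p_g,p_g'\in[\lambda-\Delta,\lambda]$. In particular, $g\notin T$.

Put $e=\hat x'-\hat x-\tau w_g$, so that $u'-u=-Ke$. By (4),

$$\tfrac\lambda2\sum_{g'\in T}|D_{g'}e|\le\langle p'-p,D(\hat x'-\hat x)\rangle=-\|Ke\|^2+\tau(p_g'-p_g).$$

Thus $\|F(e)\|^2\le C(\tau\Delta+\tau^2\Delta^2)$, while $\|e\|\ge\tau-\Delta$. By (13), $\tau\le C\Delta/\mu(s)$.

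So on every line parallel to $Kw_g$, the exceptional data lie in an interval of length $C\Delta/\mu(s)$. Integrate the Gaussian density along these lines, and sum over $g$ and both signs. Outside a subset of $\mathcal E_s$ of probability at most $CN\Delta/\mu(s)\le N^{-2}$, we have $\big||z_g|-\lambda\big|>\Delta$ for all $g$.

Let $\Pi$ be the orthogonal projector onto $X=\operatorname{span}\{w_g:D_g\hat x\ne0\}$. For $\|e\|<\Delta$, no coefficient crosses a threshold, so

$$\Gamma_\lambda(\hat x+e)=\hat x+\Pi(I-K^TK)e.$$

In particular, the initial error $e_0=x_{t_0}-\hat x$ of 2IST lies in $X$. For $e\in X$ we have $F(e)=|Ke|$. By (13), the operator $G=\Pi K^TK$ on $X$ has spectrum in $[\xi_N,1]$.

As long as the errors stay below $\Delta$, they satisfy

$$e_1=(I-G)e_0,\qquad e_{t+1}=2\hat\rho Be_t-\hat\rho^2e_{t-1},\qquad B=\frac{\alpha I-\beta G}{2\hat\rho}.$$

By (7), $B$ is symmetric with $\|B\|\le1$. In terms of the Chebyshev polynomials of the second kind, with $U_{-1}=0$,

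$$e_t=\hat\rho^{\,t-1}U_{t-1}(B)e_1-\hat\rho^{\,t}U_{t-2}(B)e_0.$$

Since $|U_j|\le j+1$ on $[-1,1]$,

$$\|e_t\|\le2t\hat\rho^{\,t-1}\|e_0\|\le2N^{-5}/\sqrt{\xi_N}<\Delta.$$

By induction, the linear recursion and this bound hold for all $t$. ∎

### 5.5. A Rate Independent of the Image Size

*Proof of Theorem 3.* A wavelet IST step has finite range. Hence, for $t\le\tau\le n$, the values $(x_\tau)_k$ and $(x_{\tau+1})_k$ depend only on the data in a square of side $C\tau$ about $k$, which we align with $P\mathbb Z^2$.

If this square fits in the torus, use its data to define a problem on a smaller torus. The two values are unchanged. Otherwise, keep the original torus. In either case the side lies between $\tau$ and $C\tau$.

Apply Propositions 2 and 3 to that problem with $s=\tau^{\gamma'}$. Choose $\gamma'>0$ so small that $t_s\le\tau/2$ and $\mu(s)\ge\tau^{-1/2}$ for large $\tau$. Except with probability $C\tau^2e^{-c\tau^{\gamma'}}$,

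$$|(x_{\tau+1}-x_\tau)_k|\le2e^{-c\sqrt\tau}.$$

For $\tau=n$ the torus is the original one, so we also obtain uniqueness and $\|x_n-\hat x\|\le e^{-c\sqrt n}$. Sum the errors and the failure probabilities over $\tau$, and take $\gamma<\min(\gamma',1/2)$. ∎

### 5.6. Sharpness

*Proof of Theorem 4.* We show that the noise creates, somewhere in the image, an isolated part of the support of $\hat x$ that is badly conditioned.

Let $s=\lfloor c\log N\rfloor$. Link two pixels if their distance is at most $2a$. Different linked components of a sequence have images under $K$ with disjoint supports. So the infimum defining $\mu(s)$ may be restricted to linked supports, of which there are finitely many up to translation. It is therefore attained on a set $A_0$ of at most $s$ pixels and diameter at most $2as$.

Let $h_*$ be the smallest positive entry of $h$, and let $u^\circ$ be $\lambda$ times the indicator of $A_0+\operatorname{supp}h$. The set $A=\{i:(K^Tu^\circ)_i=\lambda\}$ satisfies $A_0\subset A\subset A_0^{+2a}$. Outside $A$, we have $0\le K^Tu^\circ\le\lambda(1-h_*)$.

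Apply Proposition 1 with $Y^2=9(\lambda+2)^2+16Y_0^2$, taking an integer $R\ge3a$ and $\eta<\lambda h_*$. Put $\Omega=A_0^{+3R}$, so that $|\Omega|\le Cs$. Consider the following two conditions.

- (A) On $\Omega$, $y=u^\circ+Kz+v$, where $z\in(0,1)^A$, and $v\in[-\eta,\eta]^\Omega$ is orthogonal to $K\delta_i$ for every $i\in A$.
- (B) $\sum_{l\in B_t(k)\setminus\Omega}y_l^2\le Y_0^2t^2$ for all $k\in\Omega$ and all integers $1\le t\le\log N$.

**Their probability.** Order the columns $K\delta_i$, $i\in A$, lexicographically. Each has an entry of size at least $h_*$ where all earlier columns vanish. Their parallelepiped therefore has volume at least $h_*^{|A|}$. By Vaaler's theorem [16], every section of $[-\frac12,\frac12]^m$ by a linear subspace has volume at least one. So the data satisfying (A) fill a volume of at least $h_*^{|A|}(2\eta)^{|\Omega|-|A|}$. They satisfy $|y|\le\lambda+2$ on $\Omega$, where the Gaussian density is thus at least $e^{-C|\Omega|}$. Hence (A) has probability at least $e^{-Cs}$.

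Condition (B) is independent of (A), and is an intersection of decreasing events in the independent variables $y_l^2$. Such events are positively correlated (Harris's inequality; see [9]). By (15), (B) has probability at least $2^{-|\Omega|}$.

For $c$ small, (A) and (B) hold together with probability at least $N^{-1/2}$. They involve a square of side $O(\log N)$, and the torus contains at least a constant times $N/\log^2N$ disjoint such squares. Moreover, a heavy ball of radius greater than $\log N$ exists with probability at most $CNe^{-\log^2N}$. So, with probability at least $1-1/N$, the minimizer is unique, no such heavy ball exists, and some translate satisfies (A) and (B). Fix that translate.

**Their consequence.** Proposition 1 applies at every pixel $k$ with $R+a<\operatorname{dist}(k,A_0)\le2R$, so $\hat x$ vanishes on this band. Columns of $K$ indexed by $I=A_0^{+(R+a)}$ and columns indexed beyond the band have disjoint supports. Thus $\hat x1_I$ minimizes $f$ among images supported in $I$.

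This restricted problem is strictly convex by Lemma 1. The vector $z$ solves it, because its residual on $\Omega$ is $u^\circ+v$, and $K^T(u^\circ+v)$ equals $\lambda$ on $A$ and has modulus less than $\lambda$ on $I\setminus A$. Hence $\hat x>0$ on $A$, and $|p_i|<\lambda$ on $I\setminus A$.

Let $e$, supported in $A$, be a unit eigenvector of $(K^TK)_{AA}$ for its smallest eigenvalue $\nu$. Since $A_0\subset A$, we have $\nu\le\mu(s)$. The vector $K^TKe$ is supported in $I$. For small $|\tau|$, the perturbation $\tau e$ therefore changes no sign and crosses no threshold. Both identities follow. ∎

## 6. CONCLUDING REMARKS

We have shown that, for a fixed finite blur and a fixed positive noise level, the conditioning of wavelet-based and TV deconvolution is bounded by a sparse eigenvalue of order $\log N$. IST then needs only polylogarithmically many iterations per digit, and two-step methods gain a square root over this count, even when $K$ is singular.

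The constants come from the probability of a prescribed noise pattern and from a finiteness argument. They are far too pessimistic to predict iteration counts at practical image sizes, and their true dependence on $\sigma$, $\lambda$ and the wavelet depth remains open. Section 5.1 uses dimension two in an essential way. Finally, the result for 2IST with $\alpha>1$ concerns wavelets and an IST warm start; it does not assert convergence from an arbitrary point.
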